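\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\mb}{\mathit{mb}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Learning Gaussian Graphical Models Up to the Exact Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly how much contamination is compatible with consistent estimation of the Markov blankets of a Gaussian graphical model. Suppose that every edge has partial correlation at least $\kappa$ in absolute value. An adversary sees the $n$ observations, rescales each of them at will, and then makes at most $\varepsilon n$ deletions and insertions. We show that the graph can be recovered consistently if and only if
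$$\varepsilon<\tau(\kappa)=\frac{2}{\pi}\arcsin\frac{\kappa}{1+\sqrt{1-\kappa^2}}.$$
The threshold does not depend on the dimension $p$, the maximum degree $d$ or the condition number. When $\varepsilon/\tau(\kappa)$ is bounded away from one, $O(d\log(ep/d)+\kappa^{-2}\log p)$ observations suffice. This improves on the bound $O(d\kappa^{-2}\log p)$ published for uncontaminated Gaussian data, and it covers elliptical distributions without moment conditions. For sufficiently weak edges we also show that the minimax sample size is of order $(\tau(\kappa)-\varepsilon)^{-2}\log p$. The estimator relies on exhaustive search, and the results concern statistical rather than computational limits.
\end{abstract}

\newpage

\section{Introduction}
\subsection{Robust learning of Gaussian graphical models}
The graph of a Gaussian graphical model can be learned one node at a time, by finding the variables needed to predict each node from the rest \citep{MB06}. \citet{FMPL} introduced the fractional marginal pseudo-likelihood as a score for these sets, the Markov blankets. Their main result (Theorem 2 in that paper) states that the maximizer of the score is the true Markov blanket with probability tending to one. The theorem concerns a fixed model and an exactly normal sample, and it gives no rate. The authors name robustness to outliers and relaxation of the Gaussian assumption as topics for further research.

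For uncontaminated data, quantitative results are available in terms of the dimension $p$, the maximum degree $d$ and the smallest absolute partial correlation $\kappa$ of an edge. \citet{MVL20} showed that $O(d\kappa^{-2}\log p)$ observations suffice, with no assumption on eigenvalues. \citet{KKMM20} reached the same bound by a faster search, and lowered it to $O(\kappa^{-2}\log p)$ for attractive models. \citet{WWR10} proved lower bounds of orders $\kappa^{-2}\log p$ and $d\log(p/d)/\log(1+d\kappa/(1-\kappa))$. The estimators just mentioned, like the fractional marginal pseudo-likelihood, are built on least squares.

Robust alternatives use $t$-likelihoods \citep{FD11}, elliptical models \citep{VF11}, trimming (\citealt{YL15}; \citealt{LLC19}) or rank correlations \citep{LT18}. The available guarantees under contamination are sufficient conditions. In high dimensions they involve eigenvalues, norms or incoherence parameters of the precision matrix. \citet{OC15} studied the breakdown point at which a precision matrix estimate degenerates, and \citet{CGR18} found minimax rates for estimating a contaminated scatter matrix. To our knowledge, the level of contamination at which the \emph{graph} ceases to be recoverable has not been determined.

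We find this level in closed form. We also show that any fixed fraction of it can be tolerated with a sample size in which $d$ and $\kappa^{-2}$ are added rather than multiplied. The conclusion of the theorem of \citeauthor{FMPL} is thereby extended to growing dimension, arbitrarily heavy elliptical tails and the largest possible amount of adversarial contamination. Their score has to be replaced for this purpose, since a single outlier can change its maximizer.

Several ingredients come from earlier work. Measuring dependence through signs, or through the scales of a sum and a difference, is classical (\citealt{GK72}; \citealt{HUBER81}). Our pilot estimate is of the projection type studied by \citet{MSY92} and \citet{CGR18}. Comparing two candidate blankets by regressing on their union is the device of \citet{MVL20}. Balancing the number of candidates against their distance from the truth goes back to \citet{LECAM73} and \citet{BIRGE83}, and was used for attractive models by \citet{KKMM20}. We count candidates with the perceptron argument of \citet{NOV62}, which \citet{ZHANG02} applied to covering numbers. Min--max combinations of robust comparisons appear in \citet{BBS17} and \citet{LL20}. Our main new tool, Lemma \ref{compLemma}, is a comparison of this kind in which the bias from fitting $d$ nuisance coefficients is a small \emph{multiple} of the signal, however weak the signal is.

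Section 2 develops this comparison. Section 3 describes the estimator and states the main theorem together with the lemmas behind it, which are proved in Appendix A. Section 4 gives the lower bounds, which are proved in Appendix B.

\subsection{Notations and preliminaries}
Let $V=\{1,\ldots,p\}$ with $p\ge2$, and let $y\sim N_p(0,\Sigma)$ with positive definite precision matrix $\Omega=\Sigma^{-1}$. The partial correlations are $\rho_{ij}=-\Omega_{ij}/(\Omega_{ii}\Omega_{jj})^{1/2}$ for $i\ne j$. The graph $G^*$ joins $i$ and $j$ when $\rho_{ij}\neq0$, and the Markov blanket $\mb^*(j)$ is the set of neighbours of $j$. For $1\le d<p$ and $0<\kappa<1$, let $\mathcal{M}(p,d,\kappa)$ be the class of positive definite $\Omega$ such that $|\mb^*(j)|\le d$ for all $j$ and $|\rho_{ij}|\geq\kappa$ on all edges. Nothing else is assumed about $\Omega$.

We write $e_i$ for the coordinate vectors and $\R^U$ for the vectors in $\R^p$ that vanish outside $U\subset V$. A subscript $U$ selects a subvector or a principal submatrix. A vector is called \emph{sparse} if it has at most $2d+1$ non-zero entries. The norm $\|u\|=(u^T\Sigma u)^{1/2}$ is the standard deviation of $u^Ty$. For an affine subspace $A$ we put $\|A\|=\min_{u\in A}\|u\|$.

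The clean sample $\Y=(y_1,\ldots,y_n)$ consists of independent copies of $y$. An \emph{$\varepsilon$-corruption} of $\Y$ is any multiset $\X$ obtained in two steps:
\begin{enumerate}
\item each $y_k$ is multiplied by an arbitrary non-zero number;
\item some observations are deleted and some arbitrary vectors are inserted, with at most $\varepsilon n$ deletions and insertions in total.
\end{enumerate}
Both steps may depend on all of $\Y$, and only $\X$ is observed. The first step produces every centred elliptical distribution with scatter matrix $\Sigma$ and no atom at the origin, for instance the multivariate Cauchy distribution. For such distributions, $G^*$ describes the zeros of the inverse scatter matrix rather than conditional independence; see \citet{VF11}.

Finally, define
$$
\psi(r)=\frac2\pi\arcsin(\tanh r),\qquad \ell=\artanh\kappa,\qquad
\tau=\tau(\kappa)=\psi(\ell/2)=\frac{2}{\pi}\arcsin\frac{\kappa}{1+\sqrt{1-\kappa^2}} .
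$$
The function $\psi$ is odd, with $\psi'(r)=(2/\pi)\sech r$. From $z\le\arcsin z\le\pi z/2$ on $[0,1]$ and $\ell\le\kappa/(1-\kappa^2)$ we get
\begin{equation}\label{taubounds}
\frac{\kappa}{\pi}\le\tau\le\kappa,\qquad \tau\le\frac{\ell}{\pi}\le\frac{\kappa}{\pi(1-\kappa^2)} .
\end{equation}

\section{Robust Comparison of Gaussian Regressions}
The local score of \citet{FMPL} for a candidate blanket $\mb$ of node $j$ depends on the observed values only through
$$
\frac{|\bm S_{\mb\cup\{j\}}|}{|\bm S_{\mb}|}=\min_{u\in e_j+\R^{\mb}}\ \sum_{x\in\X}(u^Tx)^2,\qquad \bm S=\sum_{x\in\X}xx^T .
$$
Comparing scores therefore means comparing least squares estimates of $\|A\|$ for different affine subspaces $A$. This is where robustness is lost. With two independent variables, inserting the single point $(L,L)$ and letting $L\to\infty$ sends the sample correlation to one, and the score ratio in favour of the false edge tends to infinity.

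We keep the comparison of affine subspaces but decide it by voting. For two vectors, let
$$
H_{\X}(u,w)=\sum_{x\in\X}\sgn\big(|u^Tx|-|w^Tx|\big),
$$
where $\sgn0=0$. Rescaling an observation does not change its vote. Hence every $\varepsilon$-corruption satisfies
\begin{equation}\label{stable}
|H_{\X}(u,w)-H_{\Y}(u,w)|\le\varepsilon n\qquad\text{for all }u,w .
\end{equation}
For affine subspaces $A,B$ and a bandwidth $h>0$, define
\begin{align*}
M_{\X}(A,B;r)&=\min_{u\in A}\,\max_{w\in B}\,H_{\X}(e^ru,w),\\
D^h_{\X}(A,B)&=\frac1{4h}\int_{-h}^h\big\{M_{\X}(A,B;r)-M_{\X}(B,A;r)\big\}\,dr .
\end{align*}
The extrema are attained because $H_{\X}$ takes finitely many values. Note that $D^h_{\X}(B,A)=-D^h_{\X}(A,B)$. The following lemma says that the sign of $D^h_{\X}(A,B)$ reveals which of $\|A\|$ and $\|B\|$ is larger.

\begin{lemma}\label{compLemma}
Comparison. There is an absolute constant $C_1$ for which the following holds. Let $0<h\le1/4$ and $n\ge C_1d/h^6$. Let $|W|\le 2d+1$, and let $A,B\subset\R^W$ be two non-random translates of one linear subspace, neither containing $0$. Put
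$$
\theta=\log\frac{\|A\|}{\|B\|},\qquad \mu=\frac2\pi(1-4h^2)\min(\theta,h).
$$
If $\mu>\varepsilon\geq0$, then with probability at least $1-\exp\{-n(\mu-\varepsilon)^2/2\}$ we have $D^h_{\X}(A,B)>0$ for every $\varepsilon$-corruption $\X$ of $\Y$.
\end{lemma}

A direct use of uniform convergence would require $n$ of order $d/\theta^2$. In Lemma \ref{compLemma} the condition involving $d$ is free of $\theta$. Moreover, the factor multiplying $\theta$ approaches $\psi'(0)=2/\pi$ for small $h$, which is what allows the exact threshold to be reached.

\section{Structure Learning of Gaussian Graphical Models}
The estimator takes as input the data $\X$, the bounds $d$ and $\kappa$, and a safety margin $\eta\in(0,1]$. It is designed for $\varepsilon\le(1-\eta)\tau$. We distinguish two cases and set a tolerance $t$ accordingly:
$$
\begin{array}{lll}
\text{\emph{strong case}:}&\kappa>\sqrt\eta/1000,&\quad t=\ell/2;\\[2pt]
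\text{\emph{weak case}:}&\kappa\le\sqrt\eta/1000,&\quad t=\sqrt\eta/100 .
\end{array}
$$

\subsection{Pilot Estimate}
A matrix $\widetilde\Omega\in\mathcal M(p,d,\kappa)$ has its own norm $\|u\|_\sim=(u^T\widetilde\Omega^{-1}u)^{1/2}$. We call it \emph{compatible} with $\X$ if
$$
H_{\X}(u,w)>0\quad\text{for all sparse }u,w\text{ with }\|u\|_\sim\ge e^t\|w\|_\sim>0 .
$$
The pilot is any compatible matrix. If there is none, we return empty blankets. In the strong case, $\widehat{\mb}(j)$ is the Markov blanket of $j$ under the pilot, and the procedure ends here.

In the weak case the pilot only supplies units of measurement. Fix a node $j$. Let $\sigma=\Omega_{jj}^{-1/2}$, and let $\beta$ be the vector of regression coefficients of node $j$, so that $\beta_j=0$ and $\beta_i=-\Omega_{ij}/\Omega_{jj}$ for $i\neq j$. From now on $U$ denotes a subset of $V\setminus\{j\}$ with at most $2d$ elements. For $i\ne j$ and for $\lambda\in\R^p$ with $\lambda_U\ne0$, define
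$$
g_i=\Big(\frac{\Omega_{jj}}{\Omega_{ii}}\Big)^{1/2},\qquad
a(U,\lambda)=\sigma\max_{0\ne b\in\R^U}\frac{|\lambda^Tb|}{\|b\|}=\sigma\big(\lambda_U^T\Sigma_U^{-1}\lambda_U\big)^{1/2}.
$$
Thus $g_i\beta_i=\rho_{ij}$. We obtain $\hat g_i$ and $\hat a(U,\lambda)$ by computing these quantities from the pilot and rounding down to an integer power of $e^t$. We also let $\tilde\beta^U$ minimize $\|e_j-b\|_\sim$ over $b\in\R^U$.

The remaining steps apply the comparison of Section 2 to the parallel subspaces
$$
A_{U,\lambda}(c)=\{e_j-b:\ b\in\R^U,\ \lambda^Tb=c\},\qquad c\in\R .
$$
We drop the subscripts when they are clear.

\subsection{Screening of Candidate Blankets}
We first define an estimate of $\lambda^T\beta$ at resolution $s$. Write $\hat a=\hat a(U,\lambda)$. Let $\hat m(U,\lambda,s)$ be the largest $c\in s\hat a\mathbb Z$ such that
$$
|c-\lambda^T\tilde\beta^U|\le\hat a\qquad\text{and}\qquad D^{1/4}_{\X}\big(A(c-\hat a),A(c+\hat a)\big)>0,
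$$
and let it be $0$ if there is no such $c$.

Let $\widehat\Lambda_k$ be the set of sums of at most $k$ vectors of the form $\pm\hat g_ie_i$, $i\ne j$, with repetitions allowed. Put $s_k=\kappa\sqrt k/80$ and $k_0=2^{22}$. The list $\mathcal L$ initially contains all subsets of $V\setminus\{j\}$ of size at most $d$. One round of screening is run for each power of two $k$ in $[k_0,400/\kappa^2]$, in decreasing order.

A set $S\in\mathcal L$ survives round $k$ if there is a vector $b\in\R^S$ with $\hat g_i|b_i|\ge\kappa/2$ for all $i\in S$, such that
\begin{equation}\label{survive}
\big|\lambda^Tb-\hat m(S\cup T,\lambda,s_k)\big|\le2s_k\,\hat a(S\cup T,\lambda)
\end{equation}
for all $T\in\mathcal L$ and all $\lambda\in\widehat\Lambda_k$ with $\lambda_{S\cup T}\neq0$. The other sets are removed from $\mathcal L$ at the end of the round.

\subsection{Markov Blanket Discovery}
For $i\in U$, take $\lambda=\hat g_ie_i$. We say that $i$ is \emph{accepted} in $U$ if
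\begin{equation}\label{edgetest}
D^t_{\X}\big(e^{-\kappa/2}A(-1),A(1)\big)>0\qquad\text{or}\qquad D^t_{\X}\big(e^{-\kappa/2}A(1),A(-1)\big)>0 .
\end{equation}
Let $\mathrm{acc}(U)$ be the set of nodes accepted in $U$. In the weak case, $\widehat{\mb}(j)$ is any set $S$ in the final list $\mathcal L$ that satisfies
\begin{equation}\label{select}
\mathrm{acc}(S\cup T)=S\qquad\text{for all }T\in\mathcal L .
\end{equation}
If no set qualifies, $\widehat{\mb}(j)$ is empty. The graph $\widehat G$ joins $i$ and $j$ when each belongs to the estimated blanket of the other.

\subsection{Consistency}
Our main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\Omega\in\mathcal M(p,d,\kappa)$, $\eta\in(0,1]$, $\delta\in(0,1)$ and $0\le\varepsilon\le(1-\eta)\tau(\kappa)$. Let $\Y$ be a random sample from $N_p(0,\Omega^{-1})$ of size
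\begin{equation}\label{samplesize}
n\ \ge\ \frac{C}{\eta^2}\left(\frac{d\log(ep/d)}{\eta+\kappa^2}+\frac{\log(p/\delta)}{\kappa^2}\right).
\end{equation}
Then, with probability at least $1-\delta$, every $\varepsilon$-corruption $\X$ of $\Y$ yields $\widehat{\mb}(j)=\mb^*(j)$ for all $j\in V$, and hence $\widehat G=G^*$.
\end{theorem}

The proof has three parts, one for each step of the estimator. They are recorded in the lemmas below, all under the assumptions of Theorem \ref{main} with $C$ sufficiently large. Each event is determined by $\Y$. On it, the conclusion holds for every $\varepsilon$-corruption and every choice of the pilot.

\begin{lemma}\label{pilotLemma}
Pilot. There is an event $\mathcal E$ of probability at least $1-\delta/3$ on which a compatible matrix exists and the following holds. In the strong case, the graph of the pilot is $G^*$. In the weak case, for all $j,i,U$ and $\lambda$,
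\begin{equation}\label{pilotacc}
\Big|\log\frac{\hat g_i}{g_i}\Big|\le3t,\qquad\Big|\log\frac{\hat a(U,\lambda)}{a(U,\lambda)}\Big|\le3t,
\end{equation}
and $|\lambda^T(\tilde\beta^U-\beta)|\le\hat a(U,\lambda)/4$ whenever $U\supset\mb^*(j)$.
\end{lemma}

\begin{lemma}\label{screenLemma}
Screening. Consider the weak case and fix $j$. There are a non-random family $\mathcal F$ of at most $p^{5k_0}$ subsets of $V\setminus\{j\}$, each of size at most $d$, and an event of probability at least $1-\delta/(3p)$, such that on the intersection of this event with $\mathcal E$ the final list satisfies $\mb^*(j)\in\mathcal L\subset\mathcal F$.
\end{lemma}

\begin{lemma}\label{edgeLemma}
Overestimation and underestimation. Consider the weak case and fix $j$, a non-random $U\supset\mb^*(j)$ and $i\in U$. There is an event of probability at least $1-14\exp(-n\eta^2\kappa^2/80)$ on whose intersection with $\mathcal E$ the node $i$ is accepted in $U$ if and only if $i\in\mb^*(j)$.
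\end{lemma}

The point of Lemma \ref{screenLemma} is that the exponent $5k_0$ does not depend on $d$. The tests of Lemma \ref{edgeLemma} therefore have to succeed on only polynomially many sets.

\begin{proof}[Proof of Theorem \ref{main}]
The strong case is contained in Lemma \ref{pilotLemma}. In the weak case, fix $j$ and write $N=\mb^*(j)$. Apply Lemma \ref{edgeLemma} to every $U=N\cup T$ with $T\in\mathcal F$ and every $i\in U$. By (\ref{samplesize}), the total failure probability is at most
$$14\,p^{5k_0+1}\exp(-n\eta^2\kappa^2/80)\le\delta/(3p).$$
On the events of all three lemmas, $N\in\mathcal L$ and $\mathrm{acc}(N\cup T)=N$ for every $T\in\mathcal L$. So $N$ satisfies (\ref{select}), while any other $S\in\mathcal L$ violates it at $T=N$. Summing over $j$, the probability of failure is at most $\delta/3+p\cdot2\delta/(3p)=\delta$.
\end{proof}

For a fixed model, the inputs $d$, $\kappa$ and $\eta$ can be dispensed with.

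\begin{corollary}\label{fixedp}
Let $0\le\varepsilon<1$ and
$$
\kappa_\varepsilon=\frac{2\sin(\pi\varepsilon/2)}{1+\sin^2(\pi\varepsilon/2)} .
$$
There is an estimator, depending only on $\X$ and $\varepsilon$, with the following property. For every positive definite $\Omega$ whose non-zero partial correlations exceed $\kappa_\varepsilon$ in absolute value, almost surely for all large $n$, it returns the true Markov blankets from every $\varepsilon$-corruption of $(y_1,\ldots,y_n)$.
\end{corollary}

\begin{proof}
The function $\tau$ is an increasing bijection of $[0,1)$ onto itself, and $\tau(\kappa_\varepsilon)=\varepsilon$. If $\X$ has $m$ elements, run the estimator with $d=p-1$ and with the values $\kappa^{(m)},\eta^{(m)}$ given by
$$
\tau(\kappa^{(m)})=\varepsilon+\frac{1-\varepsilon}{\log(m+3)},\qquad \eta^{(m)}=1-\frac{\varepsilon}{\tau(\kappa^{(m)})} .
$$
Both values are at least $(1-\varepsilon)/\log(m+3)$, and $\kappa^{(m)}\to\kappa_\varepsilon$. For large $n$ and all $m\in[(1-\varepsilon)n,(1+\varepsilon)n]$, Theorem \ref{main} therefore applies with $\delta=n^{-3}$. There are at most $2n$ such $m$, and the Borel--Cantelli lemma finishes the proof.
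\end{proof}

Since $\kappa_0=0$, the case $\varepsilon=0$ gives a tuning-free estimator that is consistent for every $\Omega$, as in the theorem of \citet{FMPL}, but now for all the elliptical distributions of Section 1.2.

\section{Lower Bounds}
For an arbitrary graph estimator, let $R_n$ be the supremum over $\Omega\in\mathcal M(p,d,\kappa)$ of the (outer) probability that some $\varepsilon$-corruption of $\Y$ leads to a graph other than $G^*$.

\begin{theorem}\label{lower}
The following statements hold for every estimator and all $1\le d<p$.
\begin{enumerate}
\item[(a)] If $\varepsilon>\tau(\kappa)$, then $\liminf_nR_n\ge1/2$. If $\varepsilon=\tau(\kappa)$, then $\liminf_nR_n\ge1/4$.
\item[(b)] If $\kappa\le1/2$, $\varepsilon=(1-\eta)\tau(\kappa)$ with $\eta\in(0,1]$, and $R_n\le1/16$, then
$$
n>\frac{\log(1+\lfloor p/2\rfloor/16)}{3\eta^2\kappa^2}.
$$
\end{enumerate}
\end{theorem}

Theorems \ref{main} and \ref{lower}(a) show that $R_n\to0$ is achievable if and only if $\varepsilon<\tau(\kappa)$. The lower bound uses graphs with at most one edge, and it never rescales an observation. Large degrees, poor conditioning and heavy elliptical tails thus have no effect on the threshold.

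The thresholds of two standard contamination models follow. Replacing an observation costs one deletion and one insertion, so the critical fraction of replaced observations is $\tau/2$. In Huber's model with outlier probability $\gamma$, the ratio of outliers to clean observations tends to $\gamma/(1-\gamma)$, so the critical value of $\gamma$ is $\tau/(1+\tau)$. Appendix B verifies that these values cannot be improved either. Table \ref{tab} lists some of them.

\begin{table}[h]
\caption{Critical contamination levels, evaluated from the formula for $\tau(\kappa)$.}\label{tab}
\medskip
\centerline{\begin{tabular}{l|ccccc}
$\kappa$&0.1&0.3&0.5&0.7&0.9\\ \hline
Deletions and insertions, $\tau$&0.032&0.098&0.173&0.268&0.431\\
Replacements, $\tau/2$&0.016&0.049&0.086&0.134&0.216\\
Huber's model, $\tau/(1+\tau)$&0.031&0.089&0.147&0.211&0.301
\end{tabular}}
\end{table}

Part (b) shows that for $\kappa\le1/2$ the second term of (\ref{samplesize}) has the right order in each of $p$, $\kappa$ and $\eta$. If also $d\kappa^2\le\eta$, this term dominates. The smallest $n$ for which $R_n\le1/16$ is achievable is then, up to absolute constants,
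$$
\frac{\log p}{(\tau(\kappa)-\varepsilon)^2}.
$$
For fixed $\eta$, the same holds whenever $d\kappa^2$ is bounded. For fixed $\eta$, $\kappa\le1/2$ and any $d\le p/2$, the second bound of \citet{WWR10} quoted in Section 1.1 shows that (\ref{samplesize}) is within a factor $O(\log(1+d))$ of optimal.

\section{Discussion}
We have shown that the Markov blankets of a Gaussian graphical model can be estimated consistently exactly when the contamination level is below $\tau(\kappa)$. At any fixed fraction of this level, $O(d\log(ep/d)+\kappa^{-2}\log p)$ observations are enough, whatever the radial distribution and the condition number. The proof uses the corruption model only through (\ref{stable}), and only for sparse $u,w$. Theorem \ref{main} therefore also holds for an adversary who instead alters up to $\varepsilon n/(8d+4)$ entries in each column of the data matrix, even if no row is left intact.

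The result has limitations. The estimator searches over all candidate blankets and its constants are very large, so it is not a practical substitute for the fractional marginal pseudo-likelihood. The centre of the distribution is assumed known, as in \citet{FMPL}. We have not determined the best form of the first term in (\ref{samplesize}), where a factor $\log(1+d)$ and the dependence on $\eta$ are left unresolved. It would also be useful to know how close to $\tau(\kappa)$ a fast algorithm can come.

\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\section{Appendix: Consistency Proof}

We prove Lemmas \ref{compLemma}--\ref{edgeLemma} in turn. Two standard results are needed.

\begin{theorem}\label{tools}
Let $y_1,\ldots,y_n$ be independent with law $P$, and let $P_n$ be their empirical law.
\begin{enumerate}
\item[(a)] \textnormal{(\citealt{VERSH18}, Theorem 8.3.23)} If $\mathcal C$ is a class of sets of VC dimension $q\geq1$, then $\E\sup_{B\in\mathcal C}|P_n(B)-P(B)|$ is at most an absolute constant times $\sqrt{q/n}$.
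\item[(b)] \textnormal{\citep{MCD89}} If $f(y_1,\ldots,y_n)$ changes by at most $2$ when one argument is changed, then for $z>0$ each of the events $f-\E f\ge nz$ and $f-\E f\le-nz$ has probability at most $\exp(-nz^2/2)$.
\end{enumerate}
\end{theorem}

We begin with the expected vote $v(u,w)=\E\sgn(|u^Ty|-|w^Ty|)$. It is antisymmetric, and
\begin{equation}\label{popvote}
v(u,w)\ge\psi(r)\qquad\text{if }r\geq 0\text{ and }\|u\|\ge e^r\|w\|>0 .
\end{equation}
To see this, write
\begin{equation}\label{product}
\sgn(|u^Ty|-|w^Ty|)=\sgn\big((u+w)^Ty\big)\,\sgn\big((u-w)^Ty\big).
\end{equation}
If $u=\pm w$, then $r=0$ and the claim is trivial. Otherwise Sheppard's formula for the bivariate normal distribution gives $v(u,w)=(2/\pi)\arcsin\varrho$, where $\varrho$ is the correlation of $(u+w)^Ty$ and $(u-w)^Ty$. Now
$$
\varrho=\frac{\|u\|^2-\|w\|^2}{\{(\|u\|^2+\|w\|^2)^2-4(u^T\Sigma w)^2\}^{1/2}}\ge\frac{\|u\|^2-\|w\|^2}{\|u\|^2+\|w\|^2}\ge\tanh r ,
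$$
which proves (\ref{popvote}). The calculation also shows that $v(u,w)=\psi(\log(\|u\|/\|w\|))$ when $u,w\neq0$ and $u^T\Sigma w=0$.

Let $Z$ be the supremum of $|H_{\Y}(u,w)/n-v(u,w)|$ over all sparse $u,w$. Let $Z_W$ be the same supremum over $u,w\in\R^W$, where $|W|\le2d+1$. For an absolute constant $C_0$,
\begin{equation}\label{vc}
\E Z\le C_0\sqrt{\frac{d\log(ep/d)}{n}},\qquad \E Z_W\le C_0\sqrt{\frac dn}.
\end{equation}
Indeed, by (\ref{product}) the set on which a vote equals $1$ is a union of two intersections of two open half-spaces through the origin, and so is the set on which it equals $-1$. The normals have at most $m=\min(p,4d+2)$ non-zero entries. By Sauer's lemma, such sets pick out at most $\{(ep/m)^m(eq/m)^m\}^4$ subsets of any $q\ge m$ points. Comparison with $2^q$ bounds the VC dimension by $O(m\log(ep/m))=O(d\log(ep/d))$. For a fixed support $W$ the factor $(ep/m)^m$ is absent and the bound is $O(d)$. Theorem \ref{tools}(a) now gives (\ref{vc}).

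\subsection{Comparison (Lemma \ref{compLemma})}
Let $L$ be the linear subspace of which $A$ and $B$ are translates. Dividing the points of smallest norm in $A$ and $B$ by their norms, we obtain unit vectors $\bar u,\bar w$ that are $\Sigma$-orthogonal to $L$ and satisfy
$$
A=\|A\|(\bar u+L),\qquad B=\|B\|(\bar w+L).
$$
Define the non-decreasing function
$$
\phi(r)=\frac1n\,\E\min_{l\in L}\,\max_{l'\in L}\,H_{\Y}\big(e^r(\bar u+l),\ \bar w+l'\big).
$$
The normal variables $\bar u^Ty$ and $\bar w^Ty$ have equal variances, and the pair is independent of $(l^Ty)_{l\in L}$. Interchanging them leaves the joint law of all these variables unchanged. So $\phi$ is also unchanged when $\bar u$ and $\bar w$ are interchanged. Since $H_{\Y}$ is invariant under a common rescaling of its two arguments,
$$
\E M_{\Y}(A,B;r)=n\phi(r+\theta),\qquad \E M_{\Y}(B,A;r)=n\phi(r-\theta).
$$
Consequently
\begin{equation}\label{swap}
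\frac1n\E D^h_{\Y}(A,B)=\frac1{4h}\int_{-h}^h\{\phi(r+\theta)-\phi(r-\theta)\}\,dr=\frac1{4h}\int_{-\theta}^\theta\{\phi(r+h)-\phi(r-h)\}\,dr .
\end{equation}
The second equality is seen by expressing both integrals through an antiderivative of $\phi$. It shows that only increments of $\phi$ over intervals of length $2h$ are needed, even if $\theta$ is far smaller than $h$.

Take $C_1=C_0^2$, so that $\E Z_W\le h^3$. For $r\ge0$, we bound the maximum from below by choosing $l'=0$. As $\|\bar u+l\|\ge1$, inequality (\ref{popvote}) gives $\phi(r)\ge\psi(r)-h^3$. For $r\le0$, we bound the minimum from above by choosing $l=0$. As $\|\bar w+l'\|\ge1$, inequality (\ref{popvote}) and antisymmetry give $\phi(r)\le\psi(r)+h^3$. Hence, for $|r|\le h$,
$$
\phi(r+h)-\phi(r-h)\ge\psi(r+h)-\psi(r-h)-2h^3\ge\frac{4h}{\pi}\sech(2h)-2h^3\ge\frac{4h}{\pi}(1-4h^2),
$$
where we used $\sech z\ge1-z^2/2$.

The assumption $\mu>0$ implies $\theta>0$. The last integrand in (\ref{swap}) is non-negative, so restricting the integral to $|r|\le\min(\theta,h)$ yields $\E D^h_{\Y}(A,B)\ge n\mu$.

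If all values of $H$ change by at most some amount, then so do $M$ and $D^h$. Changing one clean observation therefore changes $D^h_{\Y}$ by at most $2$, and (\ref{stable}) gives $|D^h_{\X}-D^h_{\Y}|\le\varepsilon n$. By Theorem \ref{tools}(b), $D^h_{\Y}(A,B)>\varepsilon n$ with probability at least $1-\exp\{-n(\mu-\varepsilon)^2/2\}$. On this event $D^h_{\X}(A,B)>0$ for every $\varepsilon$-corruption. \qed

\subsection{Pilot (Lemma \ref{pilotLemma})}
Put $\zeta=\psi(t)-\varepsilon$ and $\mathcal E=\{Z<\zeta\}$. In the strong case, $\zeta\ge\eta\tau\ge\eta\kappa/\pi$ and $\kappa^2\ge(\eta+\kappa^2)/(10^6+1)$. In the weak case, $\psi(t)\ge t/2$ and $\varepsilon\le\kappa\le t/10$, so $\zeta\ge\sqrt\eta/250$. In both cases (\ref{samplesize}) shows that $n\zeta^2$ is at least an absolute multiple of $C\{d\log(ep/d)+\log(p/\delta)\}$. For large $C$, (\ref{vc}) gives $\E Z\le\zeta/2$. Theorem \ref{tools}(b), applied to $nZ$, then bounds the probability of the complement of $\mathcal E$ by $\exp(-n\zeta^2/8)\le\delta/3$.

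Assume that $\mathcal E$ occurs. For sparse $u,w$ with $\|u\|\ge e^t\|w\|>0$, we have $H_{\X}(u,w)\ge n(\psi(t)-Z-\varepsilon)>0$ by (\ref{stable}) and (\ref{popvote}). So $\Omega$ itself is compatible.

Let $\widetilde\Omega$ be any compatible matrix and put $R(u)=\|u\|_\sim/\|u\|$. We claim that
\begin{equation}\label{distortion}
R(w)/R(u)<e^{2t}\qquad\text{for all non-zero sparse }u,w .
\end{equation}
Suppose a pair violates this. Rescale $u$ so that $\|u\|=e^t\|w\|$. Then $\|w\|_\sim\ge e^t\|u\|_\sim$. Compatibility of $\Omega$ gives $H_{\X}(u,w)>0$, and compatibility of $\widetilde\Omega$ gives $H_{\X}(w,u)>0$. This contradicts the antisymmetry of $H_{\X}$.

\medskip\noindent\emph{Strong case.}
Suppose that $i$ and $j$ are adjacent under $\Omega$ but not under $\widetilde\Omega$. The opposite situation is symmetric, because both matrices lie in $\mathcal M(p,d,\kappa)$. Let $W$ consist of $j$ and its neighbours in both graphs, so that $|W|\le2d+1$. Put
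$$
K=\Sigma_W^{-1}=\Omega_W-\Omega_{W,W^c}\,\Omega_{W^c}^{-1}\,\Omega_{W^c,W},
$$
and define $\widetilde K$ likewise from $\widetilde\Omega$. Row $j$ of $\Omega_{W,W^c}$ vanishes. Hence $K_{ij}=\Omega_{ij}$, $K_{jj}=\Omega_{jj}$ and $K_{ii}\le\Omega_{ii}$, so $|K_{ij}|\ge\kappa(K_{ii}K_{jj})^{1/2}$. In the same way $\widetilde K_{ij}=\widetilde\Omega_{ij}=0$.

Consider the two vectors $K_{jj}^{-1/2}e_j\pm K_{ii}^{-1/2}e_i$. The quadratic form of $\widetilde K$ takes the same value on both. The values of the form of $K$ differ by a factor of at least $(1+\kappa)/(1-\kappa)=e^{4t}$. The extreme generalized eigenvalues of $(\widetilde K,K)$ therefore have ratio at least $e^{4t}$. Their reciprocals are the extreme values of $R(u)^2$ on $\R^W\setminus\{0\}$, which contradicts (\ref{distortion}).

\medskip\noindent\emph{Weak case.}
The quantities $\hat g_i$, $\hat a$ and $\tilde\beta^U$ do not change when $\widetilde\Omega$ is multiplied by a positive number. By (\ref{distortion}) we may thus assume that $e^{-t}\le R(u)\le e^t$ for all non-zero sparse $u$.

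We have $\Omega_{ii}^{-1/2}=\min\{\|u\|:u_i=1\}$, and the minimizer $\Omega e_i/\Omega_{ii}$ is sparse. The same is true for $\widetilde\Omega$. Hence $\widetilde\Omega_{ii}^{-1/2}$ is within a factor $e^t$ of $\Omega_{ii}^{-1/2}$ for every $i\in V$. It follows from the definitions that the pilot versions of $g_i$ and $a(U,\lambda)$ are within a factor $e^{2t}$ of the true ones. Rounding gives (\ref{pilotacc}).

The residual $(e_j-\beta)^Ty$ is uncorrelated with all coordinates other than $j$, so
\begin{equation}\label{pythagoras}
\|e_j-b\|^2=\sigma^2+\|b-\beta\|^2\qquad\text{whenever }b_j=0 .
\end{equation}
If $U\supset\mb^*(j)$, then $\beta\in\R^U$ and
$$
\|e_j-\tilde\beta^U\|\le e^t\|e_j-\tilde\beta^U\|_\sim\le e^t\|e_j-\beta\|_\sim\le e^{2t}\sigma .
$$
By (\ref{pythagoras}), $\|\tilde\beta^U-\beta\|\le\sigma(e^{4t}-1)^{1/2}$. Since $t\le1/100$, we conclude that
$$|\lambda^T(\tilde\beta^U-\beta)|\le(e^{4t}-1)^{1/2}e^{3t}\,\hat a(U,\lambda)\le\hat a(U,\lambda)/4 .$$
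This proves the lemma. \qed

\subsection{Screening (Lemma \ref{screenLemma})}
Write $N=\mb^*(j)$. Call a number \emph{admissible} for $g_i$, or for $a(U,\lambda)$, if it is an integer power of $e^t$ within a factor $e^{3t}$ of that quantity. There are at most seven admissible values, and they are non-random. On $\mathcal E$, the values $\hat g_i$ and $\hat a(U,\lambda)$ are admissible.

Let $\Lambda_k$ be the set of sums of at most $k$ vectors $\pm ge_i$, where $i\ne j$ and $g$ is admissible for $g_i$. Then $|\Lambda_k|\le(14p)^k\le p^{5k}$, and $\widehat\Lambda_k\subset\Lambda_k$ on $\mathcal E$. Put $Q=\sigma^2\Omega$ and $\alpha=\kappa/16$. Let $\mathcal F_k$ consist of those sets
\begin{equation}\label{family}
\big\{i\ne j:\ g_i\,|\beta_i+\alpha(Q\lambda)_i|>\kappa/4\big\},\qquad\lambda\in\Lambda_k,
\end{equation}
that have at most $d$ elements. These families are non-random and $|\mathcal F_k|\le p^{5k}$. We show by induction that $N\in\mathcal L\subset\mathcal F_k$ after round $k$. The lemma follows with $\mathcal F=\mathcal F_{k_0}$.

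Let $\mathcal F_k^+$ be the initial list if $k$ is the first round, and $\mathcal F_{2k}$ otherwise. The induction hypothesis is that $N\in\mathcal L\subset\mathcal F_k^+$ at the start of round $k$. As $\kappa\le1/1000$, there is at least one round. In every round $24\varepsilon\le24\kappa\le s_k\le1/4$, and in the first round $s_k^2>1/32$.

\medskip\noindent\emph{Step 1: the estimates $\hat m$ are accurate.}
Let $U\supset N$ and $a=a(U,\lambda)$. By (\ref{pythagoras}) and the definition of $a$,
$$
\|A(c)\|^2=\sigma^2\big\{1+(c-\lambda^T\beta)^2/a^2\big\}.
$$
For $r>0$ this gives
\begin{equation}\label{logratio}
\log\frac{\|A(c-r)\|}{\|A(c+r)\|}=\artanh\frac{2z}{1+z^2+a^2/r^2},\qquad z=\frac{\lambda^T\beta-c}{r}.
\end{equation}
Suppose that $r$ is admissible for $a$ and that $s_k\le|z|\le5/4$. The denominator in (\ref{logratio}) is then at most $4$. So the log ratio has the sign of $z$ and absolute value at least $|z|/2$.

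Apply Lemma \ref{compLemma} with $h=1/4$ and $W=U\cup\{j\}$, interchanging the two subspaces if $z<0$. Its condition on $n$ follows from (\ref{samplesize}). Since $\min(|z|/2,1/4)\ge|z|/5$, we have $\mu\ge|z|/12$ and $\mu-\varepsilon\ge|z|/24$. Outside an event of probability $\exp(-nz^2/1152)$, therefore,
\begin{equation}\label{rightsign}
\sgn D^{1/4}_{\X}\big(A(c-r),A(c+r)\big)=\sgn z\qquad\text{for every $\varepsilon$-corruption }\X .
\end{equation}
As $c$ runs through $s_kr\mathbb Z$, the values of $z$ are spaced $s_k$ apart. The probability that (\ref{rightsign}) fails at some grid point with $s_k\le|z|\le5/4$ is thus at most
$$
2\sum_{m\ge1}\exp(-nm^2s_k^2/1152)\le4\exp(-ns_k^2/1152),
$$
because $ns_k^2\ge1152$ for large $C$.

Take a union bound over all $U=N\cup T$ with $T\in\mathcal F_k^+$, all $\lambda\in\Lambda_k$ with $\lambda_U\ne0$, and all admissible $r$. The failure probability in round $k$ is at most
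$$
28\,|\mathcal F_k^+|\,p^{5k}\exp(-ns_k^2/1152).
$$
By (\ref{samplesize}), $ns_k^2\ge Ck\log(p/\delta)/6400$ in every round. After the first round, $|\mathcal F_k^+|\le p^{10k}$. In the first round, $|\mathcal F_k^+|\le(ep/d)^d$, and we also have $ns_k^2\ge n/32\ge Cd\log(ep/d)/64$. For large $C$ the failure probability in round $k$ is therefore at most $(\delta/p)^k$. The sum over the rounds is at most $\delta/(3p)$.

Assume from now on that none of these failures occurs and that $\mathcal E$ holds. For $U$ and $\lambda$ as above, take $r=\hat a(U,\lambda)$. By Lemma \ref{pilotLemma}, every $c$ in the window $|c-\lambda^T\tilde\beta^U|\le r$ has $|z|\le5/4$. Grid points of the window with $z\le-s_k$ give a negative comparison. The grid point with $s_k\le z<2s_k$ lies in the window, since $2s_k+1/4\le1$, and it gives a positive comparison. Hence
\begin{equation}\label{accurate}
|\hat m(U,\lambda,s_k)-\lambda^T\beta|\le2s_k\,\hat a(U,\lambda).
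\end{equation}

\medskip\noindent\emph{Step 2: the true blanket survives.}
For $i\in N$ we have $\hat g_i|\beta_i|\ge e^{-3t}\kappa\ge\kappa/2$. By (\ref{accurate}) and the induction hypothesis, $b=\beta$ satisfies (\ref{survive}) for $S=N$.

\medskip\noindent\emph{Step 3: every survivor belongs to $\mathcal F_k$.}
Let $S$ survive with the vector $b$. Put $U=S\cup N$ and $\Delta=(b-\beta)/\alpha$. Combining (\ref{survive}) at $T=N$ with (\ref{accurate}), we get, for $\lambda\in\widehat\Lambda_k$ with $\lambda_U\neq0$,
$$
|\lambda^T(b-\beta)|\le4s_k\hat a(U,\lambda)\le5s_ka(U,\lambda)=\alpha\sqrt k\,a(U,\lambda).
$$
Extending the maximum in the definition of $a$ to all of $\R^p$ shows that $a(U,\lambda)^2\le\lambda^TQ\lambda$. So $|\lambda^T\Delta|\le(k\lambda^TQ\lambda)^{1/2}$. This also holds when $\lambda_U=0$, because $\Delta\in\R^U$. It follows that
\begin{equation}\label{potential}
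J(\lambda):=2\lambda^T\Delta-\lambda^TQ\lambda\le k\qquad\text{for all }\lambda\in\widehat\Lambda_k .
\end{equation}

Start from $\lambda=0$, where $J=0$. As long as some $i\ne j$ has $\hat g_i|\Delta_i-(Q\lambda)_i|>2$, add $\pm\hat g_ie_i$ to $\lambda$, using the sign of $\Delta_i-(Q\lambda)_i$. Since $Q_{ii}=g_i^{-2}$, each step increases $J$ by
$$
2\hat g_i|\Delta_i-(Q\lambda)_i|-\hat g_i^2/g_i^2>4-e^{6t}>1 .
$$
By (\ref{potential}), a $k$th step is impossible. The process thus stops at some $\lambda\in\widehat\Lambda_k$ with
$$
\hat g_i\,|b_i-\beta_i-\alpha(Q\lambda)_i|\le2\alpha=\kappa/8\qquad\text{for all }i\ne j .
$$
Hence $\hat g_i|\beta_i+\alpha(Q\lambda)_i|$ is at least $3\kappa/8$ for $i\in S$ and at most $\kappa/8$ for the other $i\neq j$. Replacing $\hat g_i$ by $g_i$ changes these numbers by a factor of at most $e^{3t}<1.04$. So $S$ is the set (\ref{family}) associated with this $\lambda$, and the induction is complete. \qed

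\subsection{Overestimation and Underestimation (Lemma \ref{edgeLemma})}
Fix an admissible value $g$ for $g_i$, and put $\omega=g/g_i$ and $\lambda=ge_i$. The subspaces $A(\pm1)$ and $e^{-\kappa/2}A(\pm1)$ are translates of $\R^{U\setminus\{i\}}$ inside $\R^{U\cup\{j\}}$, and none contains $0$. In the weak case $\eta+\kappa^2\le2\eta$, so (\ref{samplesize}) gives $n\ge Cd/(2\eta^3)\ge C_1d/t^6$ for large $C$. Lemma \ref{compLemma} is thus available with $h=t$.

\medskip\noindent\emph{Overestimation.}
If $i\notin\mb^*(j)$, then $\lambda^T\beta=0$, and $\|A(1)\|=\|A(-1)\|$ by (\ref{logratio}). Each of the two pairs in (\ref{edgetest}), taken in reverse order, has $\theta=\kappa/2$. If the conclusion of Lemma \ref{compLemma} holds for both reversed pairs, then both comparisons in (\ref{edgetest}) are negative and $i$ is not accepted.

\medskip\noindent\emph{Underestimation.}
Let $i\in\mb^*(j)$. We treat $\rho=\rho_{ij}\ge\kappa$; for negative $\rho_{ij}$, interchange $A(1)$ and $A(-1)$. We have $\lambda^T\beta=\omega\rho$. Enlarging $U$ to $V\setminus\{j\}$ in the maximum that defines $a$ gives
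$$
a(U,\lambda)^2\le\sigma^2g^2\big(\Sigma_{V\setminus\{j\}}^{-1}\big)_{ii}=\sigma^2g^2\Big(\Omega_{ii}-\frac{\Omega_{ij}^2}{\Omega_{jj}}\Big)=\omega^2(1-\rho^2).
$$
Formula (\ref{logratio}) with $c=0$ and $r=1$ now yields
$$
\log\frac{\|A(-1)\|}{\|A(1)\|}\ge\frac{2\omega\rho}{1+\omega^2}=\rho\sech(\log\omega)\ge\kappa\Big(1-\frac{9t^2}{2}\Big).
$$
The first pair in (\ref{edgetest}) therefore has $\theta\ge(\kappa/2)(1-9t^2)$. If the conclusion of Lemma \ref{compLemma} holds for this pair, then $i$ is accepted.

\medskip
In both situations $\min(\theta,t)\ge(\kappa/2)(1-9t^2)$, because $\kappa\le t$. Using (\ref{taubounds}),
$$
\mu\ge\frac\kappa\pi(1-4t^2)(1-9t^2)\ge\tau(1-\kappa^2)(1-13t^2)\ge\tau(1-14t^2)\ge\tau\Big(1-\frac\eta2\Big).
$$
So $\mu-\varepsilon\ge\eta\tau/2\ge\eta\kappa/(2\pi)$. Each application of Lemma \ref{compLemma} fails with probability at most $\exp(-n\eta^2\kappa^2/80)$. There are at most two applications for each of the at most seven admissible values $g$, and on $\mathcal E$ one of these values is $\hat g_i$. \qed

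\section{Appendix: Proof of the Lower Bounds}
The argument uses the familiar fact that contamination can conceal a small total variation distance (\citealt{DL88}; \citealt{CGR18}), together with a standard second moment bound for mixtures.

\subsection{The Least Favourable Models}
Let $P_0=N_p(0,I)$ and $q=\lfloor p/2\rfloor$. For $1\le k\le q$, let $P_k$ be the centred normal law whose covariance matrix equals the identity except for the block
$$
\frac1{\sqrt{1-\kappa^2}}\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix}
$$
on the coordinates $2k-1$ and $2k$. The graph of $P_k$ has a single edge, with partial correlation $\kappa$. All these models lie in $\mathcal M(p,d,\kappa)$.

The block has eigenvalues $e^{\ell}$ and $e^{-\ell}$, and hence determinant one. Let $z_1,z_2$ be the coordinates along its eigenvectors. The density of $P_k$ exceeds that of $P_0$ exactly when $(1-e^{-\ell})z_1^2>(e^\ell-1)z_2^2$, that is, when $|z_1|>e^{\ell/2}|z_2|$. The variables $z_1$ and $e^{\ell/2}z_2$ are independent under both laws. The ratio of their standard deviations is $e^{\ell/2}$ under $P_k$ and $e^{-\ell/2}$ under $P_0$. By the equality case noted after (\ref{popvote}), the event has probability $(1+\tau)/2$ under $P_k$ and $(1-\tau)/2$ under $P_0$. Thus
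\begin{equation}\label{tv}
\mathrm{TV}(P_0,P_k)=\tau .
\end{equation}

If two samples of size $n$ differ in at most $\varepsilon n$ positions, they have a common $\varepsilon$-corruption. It consists of their shared observations together with, for each differing position, either both observations or neither. Any division of the budget between deletions and insertions can be met in this way. If the two samples come from models with different graphs, every estimator errs for at least one of them.

\subsection{Proof of Theorem \ref{lower}}
(a) By (\ref{tv}), samples from $P_0$ and $P_1$ can be coupled so that the number $B_n$ of differing positions is binomial with parameters $n$ and $\tau$. Then $2R_n\ge\Pr(B_n\le\varepsilon n)$. This probability tends to $1$ if $\varepsilon>\tau$ and to $1/2$ if $\varepsilon=\tau$.

The two other models of Section 4 are treated similarly. The coupled samples can be made identical by replacing at most $\lceil B_n/2\rceil$ observations in each, which rules out replacement fractions above $\tau/2$. If $f_0,f_1$ are the densities of $P_0,P_1$, then $\max(f_0,f_1)/(1+\tau)$ is a density that dominates both $(1-\gamma)f_0$ and $(1-\gamma)f_1$ when $\gamma\ge\tau/(1+\tau)$. It is then a Huber contamination of both laws.

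\medskip
(b) Let $Q_k=(1-\eta)P_0+\eta P_k$, so that $\mathrm{TV}(P_k,Q_k)=(1-\eta)\tau=\varepsilon$. For $\kappa\le1/2$ we have $e^\ell<2$, and a Gaussian integral gives
$$
1+\chi^2(P_k,P_0)=\big\{(2-e^\ell)(2-e^{-\ell})\big\}^{-1/2}=\big\{5-4(1-\kappa^2)^{-1/2}\big\}^{-1/2}\le1+3\kappa^2 .
$$
The inequality holds at $\kappa^2=0$ and $\kappa^2=1/4$, and between them by convexity in $\kappa^2$. Hence $\chi^2(Q_k,P_0)\le3\eta^2\kappa^2$.

The likelihood ratios of $Q_1^n,\ldots,Q_q^n$ with respect to $P_0^n$ depend on disjoint sets of coordinates, so they are independent under $P_0^n$. The mixture $\bar Q=q^{-1}\sum_kQ_k^n$ therefore satisfies
$$
\chi^2(\bar Q,P_0^n)\le\frac{\exp(3n\eta^2\kappa^2)-1}{q}.
$$
Suppose that $3n\eta^2\kappa^2\le\log(1+q/16)$. Then $\mathrm{TV}(\bar Q,P_0^n)\le\frac12\chi^2(\bar Q,P_0^n)^{1/2}\le1/8$.

Choose $k$ uniformly at random. Given $k$, couple $\Y'\sim P_k^n$ and $\Y''\sim Q_k^n$ so that the number of agreeing positions is binomial with parameters $n$ and $1-\varepsilon$. A binomial variable whose mean exceeds one is at least its mean with probability greater than $1/4$ \citep{GM14}. Since $\varepsilon\le\tau(1/2)<1/4$, this applies for $n\ge2$. So $\Y'$ and $\Y''$ differ in at most $\varepsilon n$ positions with probability greater than $1/4$. The same conclusion is immediate if $n=1$ or $\varepsilon=0$.

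The law of $\Y''$ is $\bar Q$, so we can further couple it with $\Y\sim P_0^n$ in such a way that $\Pr(\Y\ne\Y'')\le1/8$. With probability greater than $1/8$, the samples $\Y$ and $\Y'$ then have a common $\varepsilon$-corruption. Their graphs differ, so $2R_n>1/8$. This contradicts $R_n\le1/16$. \qed

\end{document}
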